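# From Random Weights to Truthful Labels for Learning without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data are pooled from several sources, a source can often improve the fit on its own data by falsifying labels. Payment-free mechanisms that remove this incentive and keep the total loss within a bounded factor of the optimum are known only in special cases. Dekel, Fischer, and Procaccia asked whether richer hypothesis classes can be handled. This paper shows that *every* class can, under any metric loss, if truthfulness is either approximate or Bayesian. Both proposed schemes minimize an empirical risk in which each source carries a random weight. Under the first, no lie reduces a source's expected loss by a factor exceeding $1+\epsilon$, and the approximation ratio is at most $e^{4/\epsilon}$. This bound depends on neither the class, the inputs, nor the number of sources. Under the second, every equilibrium is accurate within a factor depending only on the number of sources, even with correlated labels. Exactly Bayesian truthful mechanisms follow, with ratio $2^{O(k)}$ for linear regression in $\mathbb R^k$. If lying costs $\epsilon$ per unit, the first scheme is exactly truthful. In that setting every mechanism is shown to need a ratio exponential in a power of $1/\epsilon$.

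## I. Introduction

Predictive models are increasingly trained on data contributed by parties who must later live with the predictions. Stores report demand to a central warehouse, clinics share records, and annotators rate model outputs. Three features are common to these applications:

(a1) each source holds a *data set* of its own, with public inputs and private labels;

(a2) a *single* hypothesis is deployed, and each source wants it to fit its own true labels; and

(a3) *payments* are unavailable.

Under (a1)–(a3), empirical risk minimization (ERM) rewards exaggeration. Dekel, Fischer, and Procaccia [1] gave a truthful 3-approximation for the absolute loss when the class consists of constants, or of homogeneous linear functions of one variable. They asked whether a truthful approximation exists for more complex classes. They also conjectured that for linear functions on $\mathbb R^2$, deterministic truthfulness already forces a dictatorship [1, Sec. 5].

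Later guarantees also require special structure. They cover sources holding a single point [3], [4], two classifiers or identical inputs [2], and such simple classes with advice [5]. Approximate truthfulness has been obtained from differential privacy [6], [7] and from the geometric median [8]. Both routes rely on a large population in which each source has little influence. To the best of our knowledge, no bounded ratio was known for arbitrary data sets and linear functions on $\mathbb R^2$, even with approximate or Bayesian truthfulness.

This work answers the question of [1] affirmatively in both of these senses, and for all classes at once. Its first contribution is a randomly weighted ERM (Section III) under which lying helps by a factor of at most $1+\epsilon$, while the approximation ratio depends on $\epsilon$ alone (Section IV).

The second contribution concerns sources that lie anyway. A variant of the scheme remains accurate whenever no source does worse than it would by telling the truth (Section V). This yields exact Bayesian truthfulness for every finitely supported prior.

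The third consists of lower bounds (Section VI). If lying costs $\epsilon$ per unit and inputs can be falsified too, the optimal ratio is $e^{\Theta(1/\epsilon)}$. With public inputs, it lies between $e^{\tilde\Omega(1/\sqrt\epsilon)}$ and $e^{O(1/\epsilon)}$. That gap is left open, and the deterministic conjecture of [1] is not addressed here.

*Notation:* A subscript $-i$ collects all sources other than $i$; $e_j$ is the $j$-th canonical vector; $t^+:=\max\{t,0\}$; and $O(\cdot)$, $\Omega(\cdot)$ hide absolute constants only.

## II. Preliminaries and Problem Statement

Let $\mathcal H$ be any set of hypotheses. Source $i\in\{1,\dots,n\}$ has a public metric space $(\mathcal Y_i,d_i)$, a public prediction map $A_i:\mathcal H\to\mathcal Y_i$, and private labels $b_i\in\mathcal Y_i$. Its loss and the optimal total loss are
$$c_i(h):=d_i(A_ih,b_i),\qquad \mathrm{OPT}:=\min_{h\in\mathcal H}\sum_{i=1}^n c_i(h).$$
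Typically $A_ih$ lists the predictions of $h$ on the inputs of source $i$. The $\ell_1$, Euclidean, and Hamming metrics give the absolute, root-mean-square, and 0–1 losses, respectively. Neither linearity nor convexity is required.

A report $\hat b_i$ induces the loss $\hat c_i(h):=d_i(A_ih,\hat b_i)$. Positively weighted sums of losses are assumed to attain their minima, with ties broken by a fixed measurable rule.

A *mechanism* maps the reports $\hat b$ to a random hypothesis. Let $C_i(\hat b)$ be the expected *true* loss of source $i$. The mechanism has *ratio* $R$ if $\sum_iC_i(b)\le R\cdot\mathrm{OPT}$ for all $b$. The gain from a lie is
$$\Delta_i:=C_i(b_i,\hat b_{-i})-C_i(\hat b_i,\hat b_{-i}).$$
Two relaxations of $\Delta_i\le0$ will be used, each required for all $i$, $b_i$, and $\hat b$:

- *Incentive ratio* $1+\epsilon$ [9]: $\Delta_i\le\epsilon\, C_i(\hat b)$.
- *Truthfulness at lying cost* $\epsilon$ (cf. [10]): $\Delta_i\le\epsilon\, d_i(b_i,\hat b_i)$. Honesty is then a dominant strategy for a source that pays $\epsilon$ per unit of falsification.

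Given a prior on $b$, a mechanism is *Bayesian truthful* if honest reporting is a Bayes–Nash equilibrium, with no lying cost.

**Problem Statement.** Find payment-free mechanisms that are truthful in these senses, and whose ratio depends on neither $\mathcal H$ nor the data.

Plain ERM does not qualify. Fit a constant under the mean absolute loss to two sources with binary labels. Source 1 has a fraction $2\delta$ of ones, and source 2 has a fraction $\delta$ of zeros. ERM returns 1, and source 1 loses $1-2\delta$. By reporting only zeros, a lie of size $2\delta$, it reduces its loss to $2\delta$.

## III. Randomly Weighted Solvers

Fix $L>0$ and set $\Lambda:=e^L$. Both solvers draw $\theta_1,\dots,\theta_n$ independently, without looking at the data, and return
$$h(\lambda)\in\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n\lambda_i\,\hat c_i(h),\qquad\lambda_i:=e^{\theta_i}.\tag{1}$$
The weights are not disclosed before the sources report. The first solver uses
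$$\boxed{\ \theta_i\sim\mathrm{Unif}[0,L].\ }\tag{$M_1$}$$
The second adds a point mass at the largest weight:
$$\boxed{\ \theta_i\sim\tfrac{L}{L+4}\,\mathrm{Unif}[0,L]+\tfrac{4}{L+4}\,\delta_L.\ }\tag{$M_2$}$$
Each requires one call to a weighted ERM routine.

*Remark 1 ($(M_1)$ versus payments).* For fixed weights, (1) is made truthful by Groves payments [11]. By the envelope theorem [12], the payment of source $i$ is a derivative with respect to $\theta_i$. It therefore telescopes when averaged over $\theta_i$. Averaging over logarithmic scales has been used to reduce payments in money-burning mechanisms [13], [14]. Here the payments are dropped altogether, and the triangle inequality controls the boundary terms.

*Remark 2 ($(M_2)$ versus $(M_1)$).* At the largest weight, a source tends to get what it asked for, so a lie backfires. Mixing in a component that punishes lies is also the idea behind [7]. There, the designer must be able to restrict how the agents react to the outcome.

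## IV. Incentives and Accuracy

Fix a source $i$, together with the weights and reports of the others, and let $g(h):=\sum_{j\ne i}\lambda_j\hat c_j(h)$. Denote by $h_\theta$ and $\hat h_\theta$ the outputs of (1) at $\theta_i=\theta$ when source $i$ reports $b_i$ and $\hat b_i$, respectively. Define the accumulated gain
$$\Gamma(t):=\int_0^t\big[c_i(h_\theta)-c_i(\hat h_\theta)\big]\,d\theta .$$
A lie may pay off handsomely at one weight. The next lemma shows that it cannot do so over a long range of weights.

**Lemma 1.** *The functions $c_i(h_\theta)$ and $\hat c_i(\hat h_\theta)$ are nonincreasing in $\theta$. Moreover, for every $t\ge0$,*
$$\Gamma(t)\le2\sup_h|\hat c_i(h)-c_i(h)|\le 2d_i(b_i,\hat b_i),\tag{2}$$
$$\Gamma(t)\le2\,c_i(\hat h_t).\tag{3}$$

*Proof.* Adding the optimality inequalities at $\theta<\theta'$ gives $(e^{\theta'}-e^\theta)[c_i(h_{\theta'})-c_i(h_\theta)]\le0$. The same argument applies to $\hat c_i$.

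Let $V(\theta):=\min_h\{c_i(h)+e^{-\theta}g(h)\}$, and define $\hat V$ likewise from $\hat c_i$. As a function of $e^{-\theta}$, $V$ is finite and concave with supergradient $g(h_\theta)$. It is thus locally Lipschitz, and $V'(\theta)=-e^{-\theta}g(h_\theta)$ almost everywhere. Similarly, $\hat V'(\theta)=-e^{-\theta}g(\hat h_\theta)$. Optimality of $h_\theta$ yields
$$c_i(h_\theta)-c_i(\hat h_\theta)\le e^{-\theta}\big[g(\hat h_\theta)-g(h_\theta)\big]=-(\hat V-V)'(\theta).$$
Integrate, and use $h_0$ as a candidate in $\hat V(0)$ and $\hat h_t$ as a candidate in $V(t)$:
$$\Gamma(t)\le(\hat V-V)(0)-(\hat V-V)(t)\le(\hat c_i-c_i)(h_0)-(\hat c_i-c_i)(\hat h_t).$$
This gives (2). The triangle inequality, applied twice, gives
$$(\hat c_i-c_i)(h_0)\le d_i(b_i,\hat b_i)\le c_i(\hat h_t)+\hat c_i(\hat h_t),$$
and (3) follows. ∎

**Theorem 1.** *For every hypothesis class, all metric losses, and every $n$, the mechanism $(M_1)$*

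1. *has ratio $(e^L-1)/L$, and on true reports its total loss never exceeds $e^L\,\mathrm{OPT}$;*
2. *is truthful at lying cost $2/L$; and*
3. *has incentive ratio $1+4/L$.*

*Proof.* Let $h^\star$ attain OPT. On true reports,
$$\sum_ic_i(h(\lambda))\le\sum_i\lambda_ic_i(h(\lambda))\le\sum_i\lambda_ic_i(h^\star).$$
Since $\lambda_i\le e^L$ and $\mathbb E\lambda_i=(e^L-1)/L$, the first claim holds. The second follows from (2), because $\Delta_i=\mathbb E\,\Gamma(L)/L$.

For the third, put $y(t):=c_i(h_t)$. Inequality (3) reads $\Gamma\le2(y-\Gamma')$ almost everywhere, that is, $(e^{t/2}\Gamma)'\le e^{t/2}y$. Hence
$$\Gamma(L)\le\int_0^Le^{-(L-t)/2}y(t)\,dt\overset{(a)}\le\frac{1-e^{-L/2}}{L/2}\int_0^Ly\overset{(b)}\le\frac4{L+4}\int_0^Ly .$$
Here (a) is Chebyshev's integral inequality for an increasing and a nonincreasing function, and (b) uses $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Therefore $\int_0^Lc_i(\hat h_t)\,dt\ge\frac L{L+4}\int_0^Ly$. Averaging over $\lambda_{-i}$ completes the proof. ∎

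Taking $L=4/\epsilon$ gives incentive ratio $1+\epsilon$ with ratio below $e^{4/\epsilon}$. Moderate values are also of interest. With $L=4$ the incentive ratio is 2 and the ratio is below 13.5. With $L=1$ they are 5 and below 1.72.

**Proposition 1.** *The mechanism $(M_2)$ has ratio $e^L$ and incentive ratio $1+4/L$. If the other sources are honest, then also $\Delta_i\le\frac4{L+4}\mathrm{OPT}$.*

*Proof.* The ratio follows as before. Let $X_i:=\mathbb E\,c_i(\hat h_L)$ and $Y_i:=\mathbb E\,c_i(h_L)$. By (3),
$$(L+4)\Delta_i=\mathbb E\,\Gamma(L)+4(Y_i-X_i)\le4Y_i-2X_i.\tag{4}$$
Monotonicity gives $Y_i\le C_i(b_i,\hat b_{-i})$, which yields the incentive ratio. If the others are honest, then $\Lambda c_i(h_L)\le\sum_j\lambda_jc_j(h^\star)\le\Lambda\,\mathrm{OPT}$, so $Y_i\le\mathrm{OPT}$. ∎

Thus, under $(M_2)$, the gain is small even relative to the optimal loss. It is not made to look small by inflating the losses.

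## V. Robustness to Profitable Lies

A small gain may still induce a lie, and one lie may invite others. This section bounds the total damage.

### A. Arbitrary Classes

Let $(b,\hat b)$ have any joint distribution, independent of the weights, such that OPT and all $d_i(b_i,\hat b_i)$ are integrable. Call the reports *rational* if no source is worse off than it would be by switching to the truth:
$$\mathbb E\,\Delta_i\ge0,\qquad i=1,\dots,n.\tag{5}$$
Nash, correlated, and Bayes–Nash equilibria all satisfy (5), whatever the correlation among labels. Bounding equilibria through a deviation that depends only on a player's own type follows [15].

**Theorem 2.** *Run $(M_2)$ with $L\ge20\max\{n,2\}$. If the reports are rational, then*
$$\mathbb E\sum_ic_i(h(\lambda))\le3e^L\,\mathbb E\,\mathrm{OPT}.$$

*Proof.* Let $h^\star$ attain OPT, and put $o_i:=c_i(h^\star)$, $O_i:=\mathbb Eo_i$, and $O_\Sigma:=\sum_iO_i$. Let $X_i$ and $Y_i$ be as in Proposition 1, now averaged over $(b,\hat b)$ too. They are finite by integrability. Set
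$$S:=\sum_i(X_i+O_i),\qquad Y:=\sum_iY_i,\qquad Z:=L+4,\qquad \kappa:=\mathbb E\lambda_i/\Lambda .$$
Then $\kappa\le5/Z\le\min\{1/(4n),1/8\}$. By (4) and (5), $X_i\le2Y_i$. Hence $S\le2Y+O_\Sigma$.

*Step 1: the reported advantage over $h^\star$.* Define $u_j(h):=\hat c_j(h^\star)-\hat c_j(h)$. The triangle inequality gives
$$|u_j(h)|\le d_j(A_jh,A_jh^\star)\le c_j(h)+o_j.\tag{6}$$
Let
$$G(\lambda):=\max_h\sum_j\lambda_ju_j(h),\qquad B(\lambda):=\sum_j\lambda_j\,u_j(h(\lambda))^+ .$$
The maximum is attained at $h(\lambda)$, and $0\le G\le B$. By Lemma 1, $u_j(h(\lambda))$ can only increase when $\lambda_j$ is raised to $\Lambda$. Independence of the weights and (6) therefore give
$$\mathbb EG\le\mathbb EB\le\kappa\Lambda S.\tag{7}$$
Below, $G(s)$ and $B(s)$ denote the values at $\lambda_i=s$, with $\lambda_{-i}$ fixed.

*Step 2: an honest source at the largest weight.* Let $h_L$ be the output when source $i$ is honest and $\lambda_i=\Lambda$. Comparing it with $h^\star$ and using (6), one finds for every $s>0$ that
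$$\Lambda\,[c_i(h_L)-o_i]\le\sum_{j\ne i}\lambda_ju_j(h_L)\le G(s)+s\,[c_i(h_L)+o_i].$$
Average over $s$ distributed as $\lambda_i$, take expectations, and use (7):
$$(1-\kappa)Y_i\le\kappa S+(1+\kappa)O_i .$$
Summing over $i$ gives $\frac78Y\le\frac14(2Y+O_\Sigma)+\frac98O_\Sigma$. Consequently,
$$Y\le4O_\Sigma,\qquad S\le9O_\Sigma.\tag{8}$$

*Step 3: an honest source at the other weights.* Let $y(s)$ be the loss of source $i$ when it is honest and $\lambda_i=s$. This is a supergradient of the concave function
$$\Psi(s):=\min_h\Big\{s\,c_i(h)-\sum_{j\ne i}\lambda_ju_j(h)\Big\}.$$
Choosing $h=h^\star$ gives $\Psi(\Lambda)\le\Lambda o_i$, while (6) gives $\Psi(1)\ge-o_i-G(1)$. Thus
$$\int_1^\Lambda y(s)\frac{ds}s\le\int_1^\Lambda y(s)\,ds\le(\Lambda+1)o_i+G(1).$$
The function $G(s)$ is convex with subgradient $u_i(h(\lambda))$. Since $G\ge0$, it holds that $-s\,u_i(h(\lambda))\le B(s)$. Hence
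$$G(1)\le B(\Lambda)+\int_1^\Lambda B(s)\frac{ds}s\le Z\,\mathbb E_{\lambda_i}B,$$
and $\mathbb EG(1)\le Z\kappa\Lambda S$ by (7).

By (5), each source loses at most what it would lose by being honest. The total expected loss is therefore at most
$$\frac{(\Lambda+1)O_\Sigma}Z+n\kappa\Lambda S+\frac{4Y}Z\le\Big(\frac{\Lambda+17}{44}+\frac{9\Lambda}4\Big)O_\Sigma\le3\Lambda O_\Sigma,$$
where (8) and $Z\ge44$ were used. ∎

**Corollary 1.** *For every class, all metric losses, $n\ge2$, and every finitely supported prior, there is a Bayesian truthful mechanism without payments whose expected total loss is at most $3e^{20n}\,\mathbb E\,\mathrm{OPT}$.*

*Proof.* Restrict each source to reports in the support of its marginal prior. With $L=20n$, $(M_2)$ then defines a finite game, which has a mixed Bayes–Nash equilibrium [16]. Honesty is an available strategy, so the equilibrium satisfies (5).

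Let the new mechanism collect the labels and play the equilibrium strategies on behalf of the sources. Announcements outside the support are replaced by a fixed one inside it. Lying to this mechanism amounts to deviating from the equilibrium, and so does not help. ∎

Unlike $(M_2)$ itself, this mechanism depends on the prior and requires computing an equilibrium.

### B. Linear Regression

Now let $\mathcal H=\mathbb R^k$ with $k\ge2$, let the $A_i$ be matrices, and let each $d_i$ come from a norm. Write $N_i(v):=\|A_iv\|$. The dependence on $n$ can be removed by consulting only $k$ sources. They are selected through the classical maximum-volume (barycentric spanner) argument [17].

**Lemma 2.** *Call $\mu\in\mathbb R_+^n$ admissible if it has at most $k$ nonzero entries and $\sum_iN_i(v)\le\sum_i\mu_iN_i(v)$ for all $v$. There is a finitely supported distribution over admissible vectors with $\mathbb E\mu_i\le k+1$ for all $i$.*

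*Proof.* After passing to a quotient, which can only lower $k$, assume that $\bigcap_i\ker A_i=\{0\}$. Fix a positive probability vector $\rho$. Let $K_i$ be the compact set of linear functionals bounded in absolute value by $N_i/\rho_i$. Choose $\varphi_1,\dots,\varphi_k\in\bigcup_iK_i$ with the largest absolute determinant, say $\varphi_l\in K_{i(l)}$.

By Cramer's rule, each member of each $K_j$ is a combination of the $\varphi_l$ with coefficients in $[-1,1]$. Therefore $N_j/\rho_j\le\sum_lN_{i(l)}/\rho_{i(l)}$. Multiplying by $\rho_j$ and summing shows that $\mu:=\sum_le_{i(l)}/\rho_{i(l)}$ is admissible, with $\rho\cdot\mu=k$.

If the lemma failed, separation would give a probability vector $\rho$ with $\rho\cdot\mu\ge k+1$ for all admissible $\mu$. Mixing $\rho$ slightly with the uniform vector contradicts the previous paragraph. ∎

**Corollary 2.** *For linear regression in $\mathbb R^k$, the factor in Corollary 1 can be replaced by $1+(k+1)(1+3e^{20k})$, for every $n$ and all inputs.*

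*Proof.* Draw $\mu$ from Lemma 2. Apply Corollary 1 to the sources in its support, with metrics $\mu_id_i$. If the support is a single source, fit that source alone. The output $h$ obeys
$$\sum_ic_i(h)\le\mathrm{OPT}+\sum_iN_i(h-h^\star)\le\mathrm{OPT}+\sum_i\mu_i\big[c_i(h)+c_i(h^\star)\big].$$
Finally,
$$\mathbb E\sum_i\mu_ic_i(h)\le3e^{20k}\,\mathbb E\sum_i\mu_ic_i(h^\star),\qquad \mathbb E\sum_i\mu_ic_i(h^\star)\le(k+1)\,\mathbb E\,\mathrm{OPT}.\qquad∎$$

## VI. Lower Bounds

The rate $e^{O(1/\epsilon)}$ of Theorem 1 is optimal in two settings. In the first, inputs are private too. A source then reports a distribution over examples, losses lie in $[0,1]$, and the size of a lie is its total variation distance. Parts 1 and 2 of Theorem 1 remain valid there, since they need only the first inequality in (2).

**Proposition 2.** *The following hold already for two sources and two hypotheses.*

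1. *With private inputs, every mechanism that is truthful at lying cost $\epsilon$ has $R\ge\frac14e^{1/(4\epsilon)}$.*
2. *With public inputs, suppose that (1), with any data-independent joint law of positive weights, has incentive ratio $1+\epsilon$ and ratio $R$. Then $\log(4R)=\Omega(1/\epsilon)$.*

*Proof.* 1) Source 1 puts mass $s$ on an example where only $h_2$ errs. Source 2 puts mass $1/(4R)$ on an example where only $h_1$ errs. All remaining mass is on an example where neither errs.

Let $p(s)$ be the probability of returning $h_1$, and let $s_0:=1/(16R^2)$. The ratio forces $p(s_0)\le1/4$ and $p(1)\ge3/4$. Truthfulness gives $s[p(s')-p(s)]\le\epsilon(s'-s)$ for $s'>s$. Summing over ever finer partitions of $[s_0,1]$ yields $1/2\le\epsilon\log(16R^2)$.

2) Take $\mathcal H=\{0,1\}$, $c_1(h)=|h-b_1|$, and $c_2(h)=s|h-1|$. Let $t:=\lambda_1/\lambda_2$. With $b_1=0$ and $s=(4R)^{\pm1}$, the ratio forces $\Pr(1/(4R)\le t\le4R)\ge1/2$.

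A source with $b_1=1/4$ that reports $0$ gains at least $\frac12\Pr(s<t<2s)$, and its loss is at most $3/4$. Every interval $(s,2s)$ thus has probability at most $3\epsilon/2$. Since $O(\log 4R)$ such intervals cover $[1/(4R),4R]$, the claim follows. ∎

With public inputs, a general mechanism has more room. It knows the stakes of each source. It can also charge a low-stakes source by occasionally returning a hypothesis which that source dislikes. Exponential growth is nevertheless unavoidable.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$ and*
$$1\le R\le\exp\!\Big(\frac{c}{\sqrt\epsilon\,\log^2(1/\epsilon)}\Big).$$
*Then there is a finite class of linear predictors, and public inputs for two sources with absolute loss, for which no mechanism with ratio $R$ is truthful at lying cost $\epsilon$.*

*Proof.* See the Appendix. ∎

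*Remark 3 (The relaxation is necessary).* By Theorem 3, no finite ratio is achievable on all classes with $\Delta_i\le0$. The ratio must also diverge as the incentive ratio tends to 1. Otherwise, on the finite class of Theorem 3, a pointwise cluster point of such mechanisms would be exactly truthful with the same ratio.

## VII. Conclusions

Drawing the weight of each source on a logarithmic scale makes ERM nearly truthful, at a price independent of the hypothesis class and the data. A point mass at the largest weight keeps all equilibria accurate as well, and yields exact Bayesian truthfulness. These guarantees cover the multidimensional regression problem raised in [1], as well as classification with different inputs and nonconvex models.

Two quantitative questions remain. One is the optimal dependence on $\epsilon$ for unrestricted mechanisms with public inputs. The other is whether the dependence on $n$ in Theorem 2 can be made polynomial.

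## Appendix: Proof of Theorem 3

The proof shows that the influence of source 2 changes only slightly when its stakes double. Its local step is a quantitative argument in the spirit of Hylland's random dictatorship theorem [18]. Throughout, $\epsilon$ is sufficiently small, $g:=\sqrt\epsilon$, and $\eta:=\epsilon\log(1/\epsilon)$.

### A. The Instance

Let $r_j:=2^{j-1}/(30R)$, and let $N$ be the first index with $r_N\ge R/\epsilon$. Then $N=O(\log(R/\epsilon))$. Take
$$\mathcal H=\{e_1,\dots,e_{N+3}\},\qquad A_1=I,\qquad A_2=\mathrm{diag}(r_j).$$
Source 1 has labels $\beta\in[0,1]^{N+3}$. Source 2 has labels $r_j/2+v_j$ with $|v_j|\le r_j/2$. Up to terms independent of $j$, their losses at $e_j$ are $-2\beta_j$ and $-2v_j$.

Suppose that a mechanism has ratio $R$ and is truthful at lying cost $\epsilon$. Let $\pi(\beta,v)$ be its output distribution, and put $W(\beta,v):=v\cdot\pi(\beta,v)$. Truthfulness implies
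$$\beta\cdot\pi(\beta,v)\ge\beta\cdot\pi(\beta',v)-\epsilon\|\beta-\beta'\|_1,\tag{9}$$
$$W(\beta,v)\ge W(\beta,v')+(v-v')\cdot\pi(\beta,v')-\epsilon\|v-v'\|_1.\tag{10}$$
By (10), $W(\beta,\cdot)$ is 2-Lipschitz in $\ell_1$. Along any line with direction $p$, its derivative is almost everywhere within $\epsilon\|p\|_1$ of $p\cdot\pi$.

Call coordinate $j$ *off* if $v_j=-r_j/2$. A vector is *at level $l$* if all coordinates outside $\{l,\dots,l+3\}$ are off. Two such vectors are within $\ell_1$ distance $15r_l$. On level $l$, (10) thus shows that $W(\beta,\cdot)$ is coordinatewise nondecreasing and midpoint convex, both up to an error $O(\epsilon r_l)$.

Let $\omega^x$ have $x$-th coordinate $r_x/2$ and all others off. At the profile $(e_x,\omega^x)$ one has $\mathrm{OPT}=0$, so the output is $e_x$. Hence, for $v$ at level $l$ and $l\le x\le l+3$,
$$v_x-15\epsilon r_l\le W(e_x,v)\le\max_jv_j.\tag{11}$$

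### B. A Doubling Inequality

A *base* is a vector $v^\circ$ at level $l$ that vanishes on $T:=\{l,l+1,l+2\}$ and has $v^\circ_{l+3}\le0$. For distinct $x,y\in T$, let
$$F_{xy}(\sigma):=W(e_x,v^\circ+\sigma e_y).$$

**Lemma 3.** *For every base, every $0<\rho\le gr_l/100$, and all pairs $x\ne y$ and $x'\ne y'$ in $T$,*
$$F_{x'y'}(2\rho)\le2F_{xy}(\rho)+O(\eta r_l).$$

*Proof.* Inequalities (9)–(11) are preserved when $v$ and all $r_j$ are rescaled together, so let $r_l=1$. For $\beta,\beta'$ and $u$ supported on $T$, with $\|u\|_\infty\le1/2$, write
$$W_\beta(u):=W(\beta,v^\circ+u),\qquad W_x:=W_{e_x},\qquad D:=W_\beta-W_{\beta'}.$$
By (9) and (10), the derivative of $D$ is at least $-9\epsilon$ along $\beta$, and at most $9\epsilon$ along $\beta'$. Thus, for $t\ge0$,
$$D(u+t\beta)\ge D(u)-9\epsilon t,\qquad D(u+t\beta')\le D(u)+9\epsilon t.\tag{12}$$
Let $\mathcal B$ be the set of $u$ supported on $T$ with $\|u\|_\infty\le g/16$.

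*Step 1: only the favorite of source 1 matters.* Suppose that $\beta_x=1$, and that the gaps $\gamma_j:=1-\beta_j$ are at least $g$ for all $j\ne x$. Let $\beta'$ have gaps $\min\{2\gamma_j,1\}$. For $u,u'\in\mathcal B$, consider
$$a:=v^\circ+u+\beta/4,\qquad a':=v^\circ+u'+\beta'/4 .$$
At both points, coordinate $x$ exceeds each coordinate $j\ne x$ by at least $\gamma_j/8$. So (11) gives $\sum_j\gamma_j\pi_j(e_x,\cdot)=O(\epsilon)$ at both points. By (9), the same bound holds for $\pi(\beta,\cdot)$ and $\pi(\beta',\cdot)$.

Furthermore, $a-a'=(a_x-a'_x)\mathbf 1+w$, where $|w_j|\le\gamma_j$ for all $j$. Applying (10) in both directions gives
$$W(\beta,a)-W(\beta,a')=a_x-a_x'+O(\epsilon),$$
and the same holds for $\beta'$. Together with (12), this yields
$$D(u)\le D(u+\beta/4)+O(\epsilon)\le D(u'+\beta'/4)+O(\epsilon)\le D(u')+O(\epsilon).$$
Hence $D$ is constant on $\mathcal B$ up to $O(\epsilon)$. After $\lceil\log_2(1/g)\rceil$ doublings of the gaps, $\beta$ becomes $e_x$. Therefore $W_\beta-W_x$ is constant on $\mathcal B$ up to $O(\eta)$.

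*Step 2: near ties.* Write $T=\{x,y,z\}$. For $s\in\{0,1/2\}$, let
$$p_s:=e_x+e_y+se_z,\qquad\beta:=p_s-ge_y,\qquad\beta':=p_s-ge_x.$$
By (12), the Lipschitz property, and $g^2=\epsilon$, one has $D(u+tp_s)=D(u)+O(\epsilon)$ whenever $|t|\le g$ and both points lie in $\mathcal B$. By Step 1, the same holds for $W_x-W_y$ with error $O(\eta)$.

Let $\|u\|_\infty\le2\rho$ and $\sigma:=u_y-u_x\ge0$. Subtracting first $2u_zp_{1/2}$ and then $(u_x-2u_z)p_0$ moves $u$ to $\sigma e_y$ within $\mathcal B$. Since $W_y(\sigma e_y)=\sigma+O(\epsilon)$ by (11),
$$W_x(u)-W_y(u)=F_{xy}(\sigma)-\sigma+O(\eta).\tag{13}$$

*Step 3: additivity.* Take $u_x=0$, $u_z=\sigma$, and $u_y=\sigma+\sigma'\le2\rho$, where $\sigma,\sigma'\ge0$. Applying (13) to the pairs $(x,y)$, $(x,z)$, and $(z,y)$ gives
$$F_{xy}(\sigma+\sigma')=F_{xz}(\sigma)+F_{zy}(\sigma')+O(\eta).$$
By (11), each $F$ is $O(\epsilon)$ at zero. Setting $\sigma=0$ or $\sigma'=0$ shows that changing one index of $F$ changes it by $O(\eta)$. All six functions therefore agree on $[0,2\rho]$ up to $O(\eta)$. Setting $\sigma=\sigma'=\rho$ completes the proof. ∎

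### C. Passing from One Level to the Next

Let $v^l$ be the base at level $l$ whose coordinate $l+3$ is off. Put $\rho_l:=gr_l/100$ and
$$q_l:=W(e_{l+1},\,v^l+\rho_le_{l+2})/\rho_l .$$
It will be shown that
$$q_{l+1}\le q_l+O\big(\sqrt\epsilon\,\log^2(1/\epsilon)\big).\tag{14}$$

Let $v^{l,j}$ be the base with coordinate $l+3$ equal to $-2^{-j}r_{l+3}/2$. For $j=\infty$ this coordinate is zero. Define
$$\Phi_j(\rho):=W(e_{l+1},\,v^{l,j}+\rho e_{l+2}).$$
The midpoint of $v^{l,j}+\rho_le_{l+2}$ and $v^{l,\infty}$ is $v^{l,j+1}+(\rho_l/2)e_{l+2}$. Also $\Phi_\infty(0)\le0$ by (11). Approximate convexity thus gives
$$\Phi_{j+1}(\rho_l/2)\le\tfrac12\Phi_j(\rho_l)+O(\epsilon r_l).$$
By Lemma 3, $\Phi_{j+1}(\rho_l)\le\Phi_j(\rho_l)+O(\eta r_l)$. Iterating $\lceil\log_2(1/\epsilon)\rceil$ times, and then using the Lipschitz property, yields
$$\Phi_\infty(\rho_l)\le q_l\rho_l+O\big(\eta r_l\log(1/\epsilon)\big).$$

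Switching coordinate $l$ off turns $v^{l,\infty}$ into $v^{l+1}$. By approximate monotonicity, $W(e_{l+1},v^{l+1}+\rho_le_{l+2})$ obeys the same bound. Now apply Lemma 3 at level $l+1$, with $(x,y)=(l+1,l+2)$ and $(x',y')=(l+2,l+3)$. Since $\rho_{l+1}=2\rho_l$, dividing by $\rho_{l+1}$ gives (14).

### D. The Two Ends

Consider the profile defining $q_1$. The hypothesis $e_2$ shows that $\mathrm{OPT}\le15r_1=1/(2R)$. Source 1 loses 2 at every other hypothesis, so $e_2$ is returned with probability at least $3/4$. The only positive coordinate of $v^1+\rho_1e_3$ is the third. Hence $q_1\le1/4$.

At the profile $(e_{N+1},\omega^{N+2})$ one has $\mathrm{OPT}\le2$. The expected distance between the predictions for source 2 and those of $e_{N+2}$ is therefore at most $2R$. Let $v:=v^N+\rho_Ne_{N+2}$. The triangle inequality gives
$$v\cdot\pi(e_{N+1},\omega^{N+2})\ge\rho_N-R.$$
By (10) and $R\le\epsilon r_N$, it follows that $W(e_{N+1},v)\ge\rho_N-16\epsilon r_N$. Hence $q_N\ge1-1600\sqrt\epsilon\ge3/4$.

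Summing (14) over the levels gives
$$\tfrac12\le O\big(\log(R/\epsilon)\,\sqrt\epsilon\,\log^2(1/\epsilon)\big).$$
This contradicts the assumed bound on $R$ once $c$ and $\epsilon_0$ are small enough. ∎
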